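# A Residual-Only Router with Near-Optimal Time to Solution for Commuting Nonexpansive PDE Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid PDE solver applies one of $K$ classical or learned updates at each iteration. We study how closely a router that sees only residual norms can match the best schedule for the instance being solved. We assume that the solvers are linear, share an orthonormal eigenbasis, amplify no mode, and converge when applied in turn. If some schedule reaches the tolerance in $T$ calls, an untrained randomized router that is given $T$ reaches it in
$$T+(1+\delta)\,T\ln K+\tilde O(\delta^{-2}K\sqrt T)$$
expected calls, for any small $\delta>0$. The hidden factors are logarithmic in $K$, in $T$, and in the iteration bound for round robin. Conversely, every router with this feedback needs $H_KT$ calls on some instances, where $H_K=1+\frac12+\dots+\frac1K$, and $\Omega(K\sqrt T)$ calls on others. This determines the optimal cost up to logarithmic factors, and the asymptotic competitive ratio to within $0.43$. Without commutativity, three symmetric contractions can force $2^{T-1}$ calls.

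---

Iterative solvers for discretized PDEs remove different parts of the error at different speeds. Relaxation schemes act quickly on oscillatory components, while neural operators tend to act on smooth ones. HINTS (Zhang et al., 2024) exploits this by alternating the two on a fixed cadence. Rayan, Patel and Tewari (2025) replaced the cadence by a router, which chooses from an ensemble at every step. They posed the problem of competing with the best sequence of solvers for the given instance.

Their greedy rule achieves a constant fraction of the optimal error reduction, under conditions that they establish for commuting ensembles. Two questions remain open even in that setting. First, a constant fraction of the reduction says little about the time needed to reach a tolerance such as $10^{-12}$. Second, the rule evaluates every solver against the unknown true error, so it has to be imitated by a trained model. One would like to know how fast an implementable router can be when every solver call is counted.

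We answer this for commuting nonexpansive ensembles. The starting point is that the logarithm of the error is convex in the numbers of calls made to the solvers. Calls cannot be undone, so routing is an online covering problem. Its constraints are hidden, because the router sees just one number per call. We make the following contributions:

- We give a router whose expected time to tolerance is about $1+\ln K$ times the optimum, plus a term of order $K\sqrt T$ up to logarithms (Theorem 3.1). It uses residual norms and the horizon $T$, and needs no training, spectral information or trial steps. Without the horizon, the factor is $O(\ln K)$.
- We show that both terms are necessary for routers with this feedback, however they are trained (Theorem 4.1). The lower bound $H_K$ on the ratio persists even if the true error is observed, provided the solvers are black boxes.
- For symmetric positive definite problems, the same router competes in the energy norm of the true error without observing that norm. The lower-order term then depends logarithmically on the tolerance.
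- We show that commutativity cannot be dropped (Proposition 4.3).

## 1 Background

### 1.1 Hybrid Iterative Solvers

Let $\mathcal Lu=f$ be a discretized linear PDE. For periodic problems we work on mean-zero grid functions. Given matrices $C_1,\dots,C_K$ with $K\ge2$, a *call* to solver $j$ performs
$$u^{(t+1)}=u^{(t)}+C_j\big(f-\mathcal Lu^{(t)}\big).$$
This multiplies the error $e^{(t)}=u-u^{(t)}$ by $E_j=I-C_j\mathcal L$. The residual is $r^{(t)}=\mathcal Le^{(t)}$. A *sweep* calls every solver once.

### 1.2 Greedy Routing

Let $h(S)$ be the squared error after the schedule $S$, and let $O$ be an optimal schedule of length $T$. For nonexpansive $E_j$ with a common orthonormal eigenbasis, Rayan et al. (2025) prove that $h$ is supermodular. Their argument shows that $t$ greedy steps give a schedule $S^t$ with
$$h(S^t)-h(O)\le(1-1/T)^t\,\big(h(\emptyset)-h(O)\big).$$
If $h(O)\le\varepsilon$, this certifies $h(S^t)\le2\varepsilon$ after $T\ln(h(\emptyset)/\varepsilon)$ steps, each comparing all $K$ solvers. The overhead grows with the number of digits requested.

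### 1.3 Online Covering

In online covering, constraints $\langle a,x\rangle\ge1$ with $a\ge0$ arrive one at a time. The algorithm must satisfy them by increasing $x\in\mathbb R^K_{\ge0}$, and it pays $\sum_jx_j$. Raising $x_j$ at a rate proportional to $a_jx_j$, from a small positive start, is $O(\ln K)$-competitive. Constraints on nested sets of variables show that this order is optimal (Alon et al., 2009; Buchbinder and Naor, 2009). We borrow both ideas.

## 2 General Framework for Competitive Routing

We measure the error in a norm $\|\cdot\|_W$ induced by an inner product. The main examples are the residual norm $\|\mathcal Le\|_2$ and, when $\mathcal L$ is symmetric positive definite, the energy norm $\langle e,\mathcal Le\rangle^{1/2}$.

**Assumption 2.1.** In some $W$-orthonormal basis, possibly complex, every $E_j$ equals $\operatorname{diag}(\lambda_{j1},\dots,\lambda_{jN})$ with $|\lambda_{ji}|\le1$. Moreover, $\prod_j|\lambda_{ji}|\le\rho$ for all $i$, for some $\rho\in(0,1)$.

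This is the setting of Section 1.2, with complex eigenvalues allowed and with the requirement that sweeps converge. An individual solver may leave most modes untouched. A common eigenbasis exists for periodic constant-coefficient problems with translation-invariant solvers, such as weighted Jacobi, learned convolutions and linear Fourier layers. On arbitrary meshes it exists for positive definite $\mathcal L$ when every $E_j$ is a polynomial in $D^{-1}\mathcal L$, with $D$ the diagonal of $\mathcal L$. In that case one may use the energy norm or the residual norm $\|D^{-1/2}r\|_2$.

As Rayan et al. observe, the squared error then depends only on the vector $m$ of call counts. If $z_i$ are the coordinates of $e^{(0)}$, it equals
$$h(m)=\sum_{i=1}^N|z_i|^2\prod_{j=1}^K|\lambda_{ji}|^{2m_j}.\tag{1}$$
For a tolerance $0<\varepsilon<h(0)$, our benchmark is the shortest schedule chosen with full knowledge of the instance:
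$$T^*=\min\Big\{\sum_jm_j:\ m\in\mathbb Z_{\ge0}^K,\ h(m)\le\varepsilon\Big\}.$$

A *router* chooses each call from its past calls, its past observations and private randomness. We write $\tau$ for the number of calls it makes until $h\le\varepsilon$. We consider two kinds of observation.

**Norm feedback.** The router sees $h$ initially and after every call. This is available for residual norms, and the scalar-feature routers trained by Rayan et al. are of this kind. The *drop* of a call is the decrease in $\ln h$. We set
$$\Lambda=1+\ln\left\lceil\frac{\ln(h(0)/\varepsilon)}{\ln\rho^{-2}}\right\rceil .$$
The integer in this formula is the number of sweeps guaranteed to reach the tolerance, so $\Lambda$ grows only like $\ln\ln(1/\varepsilon)$.

**Decrement feedback.** The router sees only the decrease in $h$, which is now called the *drop*. This is available for the energy norm, where it equals $\langle u^{(t+1)}-u^{(t)},\,r^{(t)}+r^{(t+1)}\rangle$. We set
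$$\Lambda=1+\ln\frac{h(0)}{(1-\rho^2)\varepsilon}.$$

Round robin achieves $\tau\le KT^*$, and no fixed sequence of calls improves on this in general. To see this, let solver $j$ damp only mode $j$, and put the initial error in the mode whose solver is the last to receive $T^*$ calls.

## 3 Shuffle Router

The drop of a single call can be a poor guide to a solver's value. A solver that annihilates one of two equal modes only halves $h$, although it may be half of an exact two-step schedule. Algorithm 1 therefore measures drops inside a randomly shuffled block. It keeps a quota $x_j$ for each solver, and raises the quota according to that solver's share of the progress.

> **Algorithm 1: Shuffle router**
>
> **Require:** a horizon $T\ge1$ and $\eta\in(0,1/10]$.
>
> Set $b=\lceil5\eta^{-2}\ln(2KT)\rceil$ and $x_j=T/K$ for all $j$. Repeat the following round, stopping if the residual vanishes.
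>
> 1. **Top up.** Call each solver $j$ until its total number of calls is at least $x_j$.
> 2. **Explore.** Perform one sweep. Then take $b$ copies of each solver, give every copy an independent uniform time in $[0,1]$, and call the $Kb$ copies in order of their times.
> 3. **Credit.** Let $\Gamma$ be the total drop in step 2. Let $s_j$ be the total drop of the copies of $j$ with times in $[1/3,2/3]$, divided by $\Gamma$.
> 4. **Update.** For each $j$ with $x_j<T$, set $x_j\leftarrow(1+\eta s_j)\,x_j$.

Throughout, $O(\cdot)$ hides only absolute constants.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. With either kind of feedback, and for every tolerance with $T^*\le T$, Algorithm 1 satisfies*
$$\mathbb E\,\tau\ \le\ T+(1+6\eta)\,T^*\ln K+O\Big(\eta^{-2}K\big(\sqrt{T^*\Lambda}+\Lambda\big)\ln(KT)\Big).$$

The proof is in Appendix A.3. Every call, including exploration, is counted in $\tau$ and advances the same iterate. The algorithm does not use $\varepsilon$ or $\rho$, and the bound does not involve $N$.

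The proof rests on two observations. First, by convexity, the derivative in the direction of a solver lies between the drop of its next call and the drop of its last call. In a shuffled block these two drops have almost the same mean, so the shares estimate a gradient however large the individual steps are. Second, a round either removes a sizable fraction of the remaining gap to the tolerance, or moves the quotas substantially toward the optimal counts. This limits the number of rounds to roughly $\sqrt{T^*\Lambda}$.

Doubling removes the horizon at the cost of a constant factor (Appendix A.4). Appendix C treats solvers with unequal costs.

**Corollary 3.2.** *Under Assumption 2.1, with either kind of feedback, a router that knows only $K$ achieves, for every tolerance,*
$$\mathbb E\,\tau=O\Big(T^*\ln K+K\big(\sqrt{T^*\Lambda}+\Lambda\big)\ln(2KT^*\Lambda)\Big).$$

## 4 Lower Bounds

In the next theorem the equation and the solvers are fixed, and only the forcing is random. The router may know the solvers, the tolerance and the distribution of the forcing. The bounds therefore apply after any amount of training.

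**Theorem 4.1.** *Let $K\ge2$ and $T\ge1$ be integers. For each statement below there are a periodic five-point Poisson problem, $K$ Fourier-multiplier solvers satisfying Assumption 2.1, a tolerance, and a random forcing with $T^*\le T$ almost surely, for which the statement holds.*

*(a) We have $\Lambda=O(K\ln(KT))$, and every router with norm feedback has $\mathbb E\,\tau\ge H_KT$.*

*(b) We have $\Lambda=O(\ln(KT))$, and every router with norm feedback has $\mathbb E\,\tau\ge K\sqrt T/400$.*

*The bound in (a) also holds if the router may apply solvers to earlier iterates and sees all inner products between the true errors. After a random rotation of the eigenbasis that is hidden from the router, it holds even if the router sees the error vectors.*

Exact real observations could reveal very small modes, so making a mode small does not conceal it. The proof, in Appendices B.1–B.3, uses interpolation to cancel the influence of the concealed modes exactly.

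Let $\mathrm{Cost}(K,T,L)$ be the least worst-case value of $\mathbb E\,\tau$ achievable with norm feedback, over instances satisfying Assumption 2.1 with $T^*\le T$ and $\Lambda\le L$.

**Corollary 4.2.** *There is an absolute constant $c$ with the following properties. For all $K\ge2$ and $T\ge1$, $\mathrm{Cost}(K,T,c\ln(KT))$ is within a factor $O(\ln^2(KT))$ of $T+K\sqrt T$. For fixed $K$ and $T\to\infty$,*
$$H_K\ \le\ \frac{\mathrm{Cost}(K,T,cK\ln(KT))}{T}\ \le\ 1+\ln K+o(1).$$

The two constants differ by less than $0.43$ for every $K$. Up to logarithms, the cost of finding the useful solvers dominates when $T<K^2$, and the cost of applying them dominates when $T>K^2$.

Finally, a combination-lock construction shows that contraction and symmetry alone permit no comparable guarantee.

**Proposition 4.3.** *For every $T\ge2$ there is a random instance with $\mathcal L=I$ and three symmetric strict contractions $E_1,E_2,E_3$ such that $T^*\le T$, but every router with norm feedback has $\mathbb E\,\tau\ge2^{T-1}$. Here $T^*$ is the length of the shortest successful schedule, and $\Lambda=O(T)$ for $\rho=\prod_j\|E_j\|$.*

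Both results are proved in Appendix B.

## 5 Related Works

**Hybrid PDE Solvers:** Zhang et al. (2024) use a fixed cadence. The closest work to ours is Rayan et al. (2025), which introduced the instance-wise benchmark and the commuting setting used here, and suggested online learning as a future direction. Their analysis builds on greedy optimization (Streeter and Golovin, 2008; Liberty and Sviridenko, 2017). Theorem 3.1 replaces the overhead $\ln(1/\varepsilon)$ of that analysis by about $1+\ln K$, and needs no error oracle.

**Online Solver Selection:** Khodak et al. (2023, 2025) use bandit algorithms to configure solvers across a sequence of linear systems. He et al. (2026) also learn relaxation weights between multigrid cycles, and Islam and Wang (2020) select relaxation schemes from residual ratios. Both of these methods are evaluated empirically. Gao et al. (2024) learn a scaling matrix within one run and compete with the best fixed scaling. Our benchmark is the best arbitrary schedule for a single instance, and we know of no earlier matching bounds for it.

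**Online Covering and Gradient Estimation:** The multiplicative update, its logarithmic potential and the nested sets in Theorem 4.1(a) come from online covering. That literature, including its extensions (Chan et al., 2015; Bhattacharya et al., 2023), presents each constraint to the algorithm. Estimating gradients by random perturbation is standard in bandit optimization (Flaxman et al., 2005). Our shares are a windowed form of the Shapley (1953) value, written in the integral form of Owen (1972). The hidden rotation follows Nemirovski and Yudin (1983). What is new here is the reduction from routing, the recovery of constraints from one irreversible trajectory with no bound on step sizes, and the matching $K\sqrt T$ cost of that recovery.

## 6 Discussion

For commuting nonexpansive solvers, residual norms suffice to come within a logarithmic factor of the best schedule once $T$ exceeds roughly $K^2$. Training cannot remove that factor in the worst case, but it may help on typical instances. If the quotas start at $x_j=Tp_j$ for a predicted distribution $p$, the term $T^*\ln K$ in our potential bound becomes the cross-entropy $\sum_jm_j^*\ln(1/p_j)$, where $m^*$ is the optimal count vector. The exact ratio between $H_K$ and $1+\ln K$ remains open. We also do not know whether storing several iterates can remove the $K\sqrt T$ term.

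## Appendix A: Proofs for Section 3

Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_j$ for the $j$th unit vector. Let $m^*$ attain $T^*$.

Let $\bar h$ be the sum (1) restricted to the modes with $z_i\ne0$ and with no zero eigenvalue. On count vectors we have $\bar h\le h$, with equality when $m\ge\mathbf 1$. The first top-up calls every solver and uses at most $T+K$ calls. If $\bar h$ is an empty sum, this top-up solves the problem. Otherwise define
$$(F,F_\varepsilon,\sigma)=\begin{cases}(\ln\bar h,\ \ln\varepsilon,\ \ln\rho^{-2})&\text{for norm feedback},\\ (\bar h,\ \varepsilon,\ (1-\rho^2)\varepsilon)&\text{for decrement feedback}.\end{cases}$$
The function $\bar h$ is a positive combination of exponentials of linear functions with nonpositive coefficients. Hence the following hold in both cases.

- **(F1)** $F$ is smooth and convex on $\mathbb R^K$, and $a:=-\nabla F\ge0$.
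- **(F2)** $F(m^*)\le F_\varepsilon$. After the first top-up, drops are decreases of $F$, and $h\le\varepsilon$ is equivalent to $F\le F_\varepsilon$.
- **(F3)** If $F(y)>F_\varepsilon$, then $F(y)-F(y+\mathbf 1)\ge\sigma$. Also, $F(0)-F_\varepsilon\le\sigma e^{\Lambda-1}$.

In the next two lemmas we fix a round and condition on the history before its exploration step. Let $y$ be the count vector at that moment, so $y\ge x$ and $y\ge\mathbf 1$. Exploration ends at $y'=y+(b+1)\mathbf 1$ whatever the shuffle. Thus
$$\Gamma=F(y)-F(y')>0\qquad\text{and}\qquad D:=F(y')-F_\varepsilon$$
are determined by the history.

Let $Z_j(t)\sim\mathrm{Bin}(b,t)$ count the copies of $j$ with time at most $t$. Put $w(t)=y+\mathbf 1+Z(t)$ and
$$A_j=\frac b\Gamma\int_{1/3}^{2/3}\mathbb E\,a_j(w(t))\,dt,\qquad p=e^{-2\eta^2b/9}\le\frac1{2KT}.$$

### A.1 Proof of Lemma A.1

**Lemma A.1.** *For every $j$, $\ (1-\eta)A_j-bp/3\le\mathbb E\,s_j\le(1+\eta)A_j+bp$.*

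*Proof.* Define $\nabla_j^+(w)=F(w)-F(w+\mathbf 1_j)$ and $\nabla_j^-(w)=F(w-\mathbf 1_j)-F(w)$. At $w=w(t)$ we have $y\le w-\mathbf 1_j\le w\le y'$, so (F1) gives
$$0\le\nabla_j^+(w)\le a_j(w)\le\nabla_j^-(w)\le\Gamma.\tag{2}$$

Condition on a given copy of $j$ having time $t$. The number of earlier copies of $j$ is $\mathrm{Bin}(b-1,t)$, and the numbers for the other solvers are independent $\mathrm{Bin}(b,t)$. Writing $B_{b,t}$ for the binomial mass function, we have
$$b\,B_{b-1,t}(k)=\frac{b-k}{1-t}\,B_{b,t}(k)=\frac{k+1}{t}\,B_{b,t}(k+1).$$
Summing over the $b$ copies therefore gives two expressions for the same quantity:
$$\Gamma\,\mathbb E\,s_j=\int_{1/3}^{2/3}\mathbb E\Big[\frac{b-Z_j(t)}{1-t}\,\nabla_j^+(w(t))\Big]dt=\int_{1/3}^{2/3}\mathbb E\Big[\frac{Z_j(t)}{t}\,\nabla_j^-(w(t))\Big]dt.$$

Hoeffding's inequality states that a $\mathrm{Bin}(b,t)$ variable is below $bt-\theta b$ with probability at most $e^{-2\theta^2b}$. Take $\theta=\eta/3$. For each $t\in[1/3,2/3]$, outside an event of probability at most $p$,
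$$\frac{b-Z_j(t)}{1-t}\le(1+\eta)b\qquad\text{and}\qquad\frac{Z_j(t)}t\ge(1-\eta)b.$$
The first ratio is always at most $3b$. By (2), the first integrand is at most $(1+\eta)b\,\mathbb E a_j+3b\Gamma p$, and the second is at least $(1-\eta)b\,\mathbb Ea_j-b\Gamma p$. Integrate and divide by $\Gamma$. ∎

### A.2 Proof of Lemma A.2

Define
$$X=\sum_jx_j,\qquad\Phi=\sum_jm_j^*\ln x_j,\qquad\kappa=\frac{(1+\eta)^2}{1-\eta}.$$

**Lemma A.2.** *If $D>0$, the increments of $\Phi$ and $X$ in the round satisfy*
$$\mathbb E\,[\kappa\,\Delta\Phi-\Delta X]\ \ge\ \eta b\Big(\frac D{3\Gamma}-1\Big).$$

*Proof.* Let $J=\{j:x_j<T\}$. At $w=w(t)$, convexity and (F2) give
$$\langle a(w),\,m^*-w\rangle\ \ge\ F(w)-F(m^*)\ \ge\ D.$$
We have $w\ge x$ and $a\ge0$. For $j\notin J$ we also have $m_j^*\le T\le x_j$. Hence $\sum_{j\in J}a_j(w)(m_j^*-x_j)\ge D$. Taking expectations and integrating over $t$,
$$\sum_{j\in J}A_j(m_j^*-x_j)\ \ge\ \frac{bD}{3\Gamma}.\tag{3}$$

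Since $0\le s_j\le1$,
$$\Delta X=\eta\sum_{j\in J}x_js_j,\qquad\Delta\Phi\ge\frac\eta{1+\eta}\sum_{j\in J}m_j^*s_j.\tag{4}$$
Apply the lower bound of Lemma A.1 to $\Delta\Phi$ and the upper bound to $\Delta X$:
$$\mathbb E[\kappa\Delta\Phi-\Delta X]\ge\eta(1+\eta)\sum_{j\in J}A_j(m_j^*-x_j)-\eta bp\Big(\frac{1+\eta}{3(1-\eta)}\,T^*+KT\Big).$$
The last parenthesis is at most $2KT\le1/p$. Now use (3). ∎

### A.3 Proof of Theorem 3.1

Index the rounds by $k$, and put $D_0=F(0)-F_\varepsilon$. Monotonicity of $F$ gives $D_k+\Gamma_k\le D_{k-1}$. Let $n$ be the number of rounds with $D_k>0$. These are the first $n$ rounds, and the tolerance is reached by the end of the exploration step of round $n+1$. By (F3), $\Gamma_k\ge\sigma$ for $k\le n$, so $n$ is a bounded random variable. The event $\{k\le n\}$ is determined before the $k$th shuffle. Put $q_k=D_k/\Gamma_k$.

**Growth of the quotas.** Each $x_j$ stays between $T/K$ and $(1+\eta)T$. The total increase of $\kappa\Phi$ is therefore at most
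$$P:=\kappa T^*\ln\big((1+\eta)K\big)\le(1+6\eta)\,T^*\ln K.$$
The inequality uses $\kappa\le1+3.5\eta$ and $\ln(1+\eta)\le1.5\,\eta\ln K$. Let $X_n$ be the value of $X$ after $n$ updates. Summing Lemma A.2 over $k\le n$ gives
$$\mathbb E X_n-T+\frac{\eta b}3\,\mathbb E\sum_{k\le n}q_k\ \le\ P+\eta b\,\mathbb En.\tag{5}$$

**Number of rounds.** Suppose $n\ge1$. For $k\le n-1$,
$$\frac1{1+q_k}=\frac{\Gamma_k}{D_k+\Gamma_k}\le\ln\frac{D_k+\Gamma_k}{D_k}\le\ln\frac{D_{k-1}}{D_k}.$$
The term with $k=n$ is at most $1$, and $D_{n-1}\ge\Gamma_n\ge\sigma$. By (F3),
$$\sum_{k\le n}\frac1{1+q_k}\le1+\ln\frac{D_0}\sigma\le\Lambda.$$
Cauchy–Schwarz yields $n^2\le\Lambda\sum_{k\le n}(1+q_k)$, which also holds when $n=0$. Since $X_n\ge T$, inequality (5) now implies
$$(\mathbb En)^2\le\Lambda\Big(4\,\mathbb En+\frac{3P}{\eta b}\Big),\qquad\text{so}\qquad\mathbb En\le4\Lambda+\sqrt{\frac{3\Lambda P}{\eta b}}.\tag{6}$$

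**Number of calls.** A top-up calls $j$ only while its count is below $x_j$. The top-ups of the first $n+1$ rounds thus use at most $X_n+K$ calls, and
$$\tau\le X_n+K+K(b+1)(n+1).$$
By (5) and (6),
$$\mathbb E\,\tau\le T+P+3Kb\,(\mathbb En+1)\le T+P+15Kb\Lambda+3K\sqrt{3b\Lambda P/\eta}.$$
Substituting $b=O(\eta^{-2}\ln(KT))$ and $P\le2T^*\ln K$ in the last two terms proves the theorem. ∎

### A.4 Proof of Corollary 3.2

Fix $\eta=1/10$. In phase $k=0,1,\dots$, start Algorithm 1 afresh from the current iterate with $T=2^k$, and run it for $12T$ calls. By (1), earlier calls increase neither $T^*$ nor $\Lambda$.

Let $V$ be the expression inside $O(\cdot)$ in the corollary. We have $\ln(KV)=O(\ln(2KT^*\Lambda))$. Hence there is an absolute constant $c_1$ such that $T\ge c_1V$ implies both $T\ge T^*$ and that the bound of Theorem 3.1 is at most $3T$. By Markov's inequality, each such phase fails with conditional probability at most $1/4$. The earlier phases use $O(V)$ calls. The remaining phases use $O(V)\sum_{i\ge0}2^i4^{-i}=O(V)$ calls in expectation. ∎

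## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma B.1

A *form* is an affine function on $\mathbb Z^K$ with integer coefficients and nonpositive slopes. For a nonempty finite set $\mathcal B$ of forms, let $\ell_{\mathcal B}(m)$ be their maximum at $m$, and let $\nu_{\mathcal B}(m)$ be the number of forms attaining it.

**Lemma B.1.** *Let $\mathcal A$ be a set of $s$ forms, let $n\ge1$, and put*
$$M=2\ln s+6nK\ln(4n+4),\qquad\varepsilon=e^{M/2}.$$
*There are a periodic Poisson problem, Fourier-multiplier solvers with $\lambda_{ji}\in[0,2^{-1/2}]$, and a function $\chi>0$ with the following property. For every nonempty $\mathcal B\subseteq\mathcal A$, some forcing gives*
$$h(m)=\chi(m)\,\nu_{\mathcal B}(m)\,e^{M\ell_{\mathcal B}(m)}\qquad\text{for all }m\in\{0,\dots,n\}^K.$$
*On this box, $h(m)\le\varepsilon$ if and only if $\ell_{\mathcal B}(m)\le0$. If $\ell_{\mathcal B}(0)\ge1$, then $\Lambda\le1+\ln\lceil2M\ell_{\mathcal B}(0)\rceil$. All errors lie in one eigenspace of $\mathcal L$.*

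*Proof.* **Interpolation.** Let $\Xi=\{i/(2n+2):1\le i\le n+1\}^K$. Write $\xi^m=\prod_j\xi_j^{m_j}$ and set $\chi(m)=\sum_{\xi\in\Xi}\xi^m$. On the box, $2^{-nK}\le\chi\le(n+1)^K$.

Let $P_\xi(v)=\sum_mp_{\xi,m}v^m$ be the tensor Lagrange basis for $\Xi$. Each $P_\xi$ is a product of $nK$ linear factors, each with coefficients of absolute sum at most $4n+4$. Hence $\sum_m|p_{\xi,m}|\le(4n+4)^{nK}$.

For $m$ in the box, $\sum_\xi\xi^mP_\xi(v)=v^m$. Comparing coefficients shows that, for any function $g$ on the box, the numbers $\omega_\xi=\sum_mp_{\xi,m}g(m)$ satisfy
$$\sum_\xi\omega_\xi\,\xi^m=g(m),\qquad|\omega_\xi|\le(4n+4)^{nK}\max|g|.\tag{7}$$

**Cancellation.** At each $m$ in the box, designate one maximizing form of $\mathcal B$. For $\ell\in\mathcal B$, set $g_\ell(m)=0$ unless $\ell$ is designated at $m$, in which case set
$$g_\ell(m)=-\chi(m)\sum_{\ell'\in\mathcal B:\ \ell'(m)<\ell(m)}e^{M(\ell'(m)-\ell(m))}.$$
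Forms take integer values, so $|g_\ell|\le(n+1)^Kse^{-M}$. The coefficients $\omega_{\ell,\xi}$ that (7) assigns to $g_\ell$ thus have modulus at most $1$.

Take one mode for each pair $(\ell,\xi)\in\mathcal A\times\Xi$. On this mode, give solver $j$ the positive eigenvalue with square
$$\xi_j\,e^{M(\ell(\mathbf 1_j)-\ell(0))}\le\tfrac12.$$
These eigenvalues do not depend on $\mathcal B$. Give the mode squared amplitude $e^{M\ell(0)}(1+\omega_{\ell,\xi})$ if $\ell\in\mathcal B$, and zero otherwise. By (1) and (7),
$$h(m)=\sum_{\ell\in\mathcal B}e^{M\ell(m)}\big(\chi(m)+g_\ell(m)\big)=\chi(m)\,\nu_{\mathcal B}(m)\,e^{M\ell_{\mathcal B}(m)}.$$
Since $e^{-M/2}<\chi\nu_{\mathcal B}<e^{M/2}$, the criterion for $h\le\varepsilon$ follows. We also get $\ln(h(0)/\varepsilon)\le M\ell_{\mathcal B}(0)$, which gives the bound on $\Lambda$ with $\rho^2=1/2$.

**Embedding.** On a periodic $2d\times2d$ grid, the symbol of the five-point Laplacian is proportional to
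$$4-2\cos(\pi k_1/d)-2\cos(\pi k_2/d).$$
It is constant on the frequencies $\pm(k,d-k)$ with $1\le k\le d-1$. Take $d>s|\Xi|$ and use the corresponding orthogonal cosine modes. Give $E_j$ the prescribed eigenvalue at each pair of frequencies used, and zero at every other nonzero frequency. Finally set $C_j=(I-E_j)\mathcal L^{-1}$, $u^{(0)}=0$ and $f=\mathcal Le^{(0)}$. On this eigenspace the Euclidean, energy and residual norms are proportional. ∎

### B.2 Proof of Theorem 4.1(a)

Write $m(S)=\sum_{j\in S}m_j$. Apply Lemma B.1 with $n=2KT$ to the forms
$$\ell_S(m)=(2T+1)^{|S|}\big(2T-m(S)\big),\qquad\emptyset\ne S\subseteq[K].$$
Draw a uniform permutation $\pi$, put $S_k=\{\pi(1),\dots,\pi(k)\}$, and take $\mathcal B=\{\ell_{S_1},\dots,\ell_{S_K}\}$. Let $\tilde h$ be the function given by the lemma.

Now replace each $E_j$ by $E_j^2$. The errors at counts $m$ and $m'$ then have inner product $\tilde h(m+m')$. In particular $h(m)=\tilde h(2m)$. Within $KT$ calls, the tolerance is therefore met exactly when $m_{\pi(1)}\ge T$. Thus $T^*=T$, and $\Lambda=O(K\ln(KT))$.

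Suppose a point $v$ of the box has $v(S_k)<2T$, and let $k'\ge k$ be the largest index with $v(S_{k'})<2T$. Then $\ell_{S_{k'}}(v)\ge(2T+1)^{k'}$. Forms of larger index are nonpositive at $v$, and forms of smaller index are at most $2T(2T+1)^{k'-1}$. So $\ell_{S_{k'}}$ is the unique maximizer, and $\tilde h(v)$ is determined by $v$ and $S_k,\dots,S_K$.

Fix the router's randomness. If it has not finished after $KT$ calls, continue its sequence of calls by round robin. Let $y(t)$ count all the calls among the first $t$, and let $t_k$ be the first time with $y(t)(S_k)=T$. Every iterate produced by time $t$ has counts at most $y(t)$. By the previous paragraph, all observations before time $t_k$ depend only on $S_k,\dots,S_K$, and hence so does $y(t_k)$. Given these sets, $\pi(k)$ is uniform in $S_k$. Therefore
$$\mathbb E\,y_{\pi(k)}(t_k)=T/k.$$

If $\tau\le KT$, then $t_k\le\tau$ for every $k$, so $\tau\ge\sum_ky_{\pi(k)}(t_k)$. If $\tau>KT$, the same inequality holds because each term is at most $T$. Taking expectations gives $\mathbb E\,\tau\ge H_KT$. This argument already allows calls on earlier iterates and observation of all inner products.

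For the last claim, rotate the span of the modes by an independent Haar-distributed orthogonal map. Conditional on the error vectors seen so far, this map is uniform among those consistent with them. The next vector is then determined by its norm and its inner products with the earlier vectors, up to a uniform direction orthogonal to their span. A router that sees inner products can sample that direction itself, so it can simulate any router that sees the vectors. ∎

### B.3 Proof of Theorem 4.1(b)

If $T<32$, apply Lemma B.1 with $n=K$ to the forms $1-m_j$, and let $\mathcal B$ consist of one uniformly random form. Its solver must be called, and the observations do not depend on its identity until then. Hence $\mathbb E\,\tau\ge(K+1)/2$, which suffices.

Now let $T\ge32$, $R=\lfloor\sqrt{T/32}\rfloor$ and $n=KR$. Mark each *cell* $(j,i)\in[K]\times[R]$ independently with probability $1/K$. The *value* of a cell is the form $i-m_j$. Let $\mathcal A$ consist of the zero form and the values of all cells. Let $\mathcal B$ consist of the zero form and the values of the marked cells.

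By Lemma B.1, the tolerance is met when no marked cell has positive value. Until then, each observation is determined by the counts, the largest value of a marked cell, and the number of marked cells with that value. Also, $\Lambda=O(\ln(KT))$.

Fix the router's randomness. If it has not finished after $KR$ calls, let it perform $R$ sweeps. Let $\tau'$ be the first time at which no marked cell has positive value. Then $\tau'\le\min(2\tau,2KR)$.

**Stages.** For $v=R,\dots,0$, let $t_v$ be the first time at which all marked cells have value at most $v$. Thus $t_R=0$ and $t_0=\tau'$. Stage $v\ge1$ consists of calls $t_v+1,\dots,t_{v-1}$, and may be empty. Its *frontier* consists of the cells $(j,d_j(v))$, where
$$d_j(v)=v+m_j(t_v).$$
Cells with second index above $R$ count as unmarked.

The stage ends once every solver with a marked frontier cell has been called. Until then, the observations reveal only how many such solvers remain uncalled. By induction, the calls up to time $t_v$ are determined by the marks on the frontiers of the earlier stages. Conditional on those marks, all other cells remain independently marked with probability $1/K$.

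**Fresh cells.** Call a frontier cell *fresh* if $d_j(v)<d_j(v')$ for all $v'>v$, and let $f_v$ be the number of fresh cells in stage $v$. The height $d_j$ starts at $R$ and falls by at most one per stage. Consequently, a frontier cell that is not fresh either lies above $R$ or belonged to an earlier frontier. Moreover, solver $j$ has at least $R-d_j(1)+1=R-m_j(t_1)$ fresh cells over all stages. Hence
$$\sum_{v=1}^Rf_v\ge KR-\tau'.\tag{8}$$

**Length of a stage.** Condition on the marks of the earlier frontiers. Exactly one fresh cell is marked with probability
$$\frac{f_v}K\Big(1-\frac1K\Big)^{f_v-1}\ge\frac{f_v}{eK}.$$
On this event, the marked cell is uniform among the fresh cells, and the observations do not depend on its position until its solver is called. The stage then has expected length at least $f_v/2$. Summing over stages and applying Cauchy–Schwarz,
$$\mathbb E\,\tau'\ \ge\ \sum_v\frac{\mathbb Ef_v^2}{2eK}\ \ge\ \frac{\big(\sum_v\mathbb Ef_v\big)^2}{2eKR}.$$
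If $\mathbb E\,\tau'<KR/8$, then by (8) the right side exceeds $\frac{49}{128e}KR>KR/8$, a contradiction. So $\mathbb E\,\tau'\ge KR/8$.

**Enforcing $T^*\le T$.** The optimum $T^*$ is at most the sum of $i$ over the marked cells $(j,i)$. This sum has mean $R(R+1)/2\le T/32$, so the event $\mathcal G$ that it is at most $T$ has probability at least $31/32$. Using $\tau'\le\min(2\tau,2KR)$ and $R\ge\frac12\sqrt{T/32}$,
$$\mathbb E[\tau\mid\mathcal G]\ \ge\ \frac12\,\mathbb E[\tau'\mathbb 1_{\mathcal G}]\ \ge\ \frac12\Big(\frac{KR}8-\frac{2KR}{32}\Big)=\frac{KR}{32}\ \ge\ \frac{K\sqrt T}{400}.$$
Take the forcing conditioned on $\mathcal G$, and average over the router's randomness. ∎

### B.4 Proof of Corollary 4.2

For the first claim, the upper bound is Theorem 3.1 with $\eta=1/10$. The lower bound of order $K\sqrt T$ is Theorem 4.1(b). The lower bound $T$ comes from a single mode with $|\lambda_{j1}|^2=1/2$ for all $j$ and $\varepsilon=2^{-T}h(0)$.

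For the second claim, use Theorem 4.1(a) together with Theorem 3.1 for $\eta=\min(1/10,T^{-1/6})$. ∎

### B.5 Proof of Proposition 4.3

Index an orthonormal basis by the words over $\{1,2,3\}$ that have length at most $T-1$ and no two equal adjacent letters. Let $\Pi_j$ delete a final letter $j$ if there is one. Otherwise, let it append $j$ if the length permits, and fix the word if not. Each $\Pi_j$ is an involution, and hence a symmetric permutation matrix.

There are $Q=3\cdot2^{T-1}$ pairs $(w,j)$ such that $\Pi_j$ fixes $w$. Choose one uniformly and replace the corresponding diagonal entry by zero. Set $E_j=\theta\,\Pi_j$, where $\theta^{2Q}=1/2$. Start from the empty word and take $\varepsilon=1/4$.

Spelling the chosen word and then its letter annihilates the error, so $T^*\le T$. With $\rho=\theta^3$ we get $\Lambda=1+\ln\lceil2Q/3\rceil=O(T)$.

Until the chosen pair is used, the router observes $h=\theta^{2t}$, which exceeds $\varepsilon$ for $t\le Q$. Each call tests at most one pair, so $\Pr(\tau>t)\ge1-t/Q$ for $t\le Q$. Summing over $t$ gives $\mathbb E\,\tau\ge(Q+1)/2\ge2^{T-1}$. ∎

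## Appendix C: Cost-Aware Extension

Suppose a call to solver $j$ costs $c_j\ge1$, and measure $T$, $T^*$ and $\tau$ in total cost. Modify Algorithm 1 so that it starts from $x_j=T/(Kc_j)$ and, whenever $c_jx_j<T$, updates $x_j\leftarrow(1+\eta s_j/c_j)x_j$.

**Theorem C.1.** *Under Assumption 2.1, the bound of Theorem 3.1 holds for this algorithm, with the factor $K$ at the front of the $O(\cdot)$ term replaced by $\sum_jc_j$.*

*Proof.* Use $X=\sum_jc_jx_j$, $\Phi=\sum_jc_jm_j^*\ln x_j$ and $J=\{j:c_jx_j<T\}$. Lemma A.1 and both relations in (4) are unchanged. We still have $m_j^*\le x_j$ for $j\notin J$, as well as $\sum_jm_j^*\le T^*$ and $\sum_{j\in J}x_j\le KT$. So Lemma A.2 holds. Each quota grows by a factor of at most $(1+\eta)K$, so (5) and (6) hold. Finally,
$$\tau\le X_n+\big(1+(b+1)(n+1)\big)\sum_jc_j,$$
and the proof concludes as in Appendix A.3. ∎

## Appendix D: Limitations

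Assumption 2.1 generally fails for lexicographic Gauss–Seidel, for multigrid cycles and for nonlinear neural operators. It also excludes corrections that amplify some modes. The upper bounds hold in expectation and in exact arithmetic. They concern the residual or energy norm, and control the Euclidean error only through norm equivalence.

The exploration constants are large, so the bound improves on round robin only for long solves. We report no experiments. The lower-bound instances use grids of size exponential in $K$ and very small relative tolerances. They do not apply to a router that both knows the solvers' eigendecomposition and reads the full residual vector.
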